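# Truthful-in-Expectation $K$-anonymous Signaling with the Optimal Welfare Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-anonymous signaling when valuations are private. For every fixed $\epsilon>0$, we give a truthful-in-expectation mechanism that runs in expected polynomial time, always outputs a $K$-anonymous scheme, and obtains a $1-1/e-\epsilon$ fraction of the optimal welfare in expectation. Unless $NP=RP$, the constant cannot be improved even with known valuations. The guarantee extends to arbitrary constraints on how many items a winner receives from each of a fixed number of classes, with leftover items unsold. Item values may also depend on these numbers. For revenue, with $m\ge2K$ categories and one signal allowed to stay unsold, the best ratio that an individually rational, truthful-in-expectation mechanism can guarantee against the known-valuation optimum is $\Theta(\log(m/K))$.

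## 1 Introduction

An ad exchange can protect its users by describing each impression only as a member of a pool of at least $K$ categories. To choose good pools, it must know what the advertisers want. Chen, Qin and Liu [3], who introduced this problem, assume that it does. They obtain a $\frac12(1-1/e)$ fraction of the optimal welfare and show that exceeding $1-1/e$ is NP-hard.

In practice the exchange has to ask, and anonymity gives advertisers a special reason to lie. Suppose an airline wins a pool containing a few categories of frequent travelers. The exchange must add other categories to reach size $K$. This filler has some value to the airline, which may therefore understate its interest in a category and hope to receive it for free. A truthful mechanism must account for the distribution of the filler exactly.

We show that this can be done at no cost in the approximation ratio. Our mechanism is truthful in expectation and achieves $1-1/e-\epsilon$, which also closes the gap left in [3]. It works in a much wider setting, where items belong to a fixed number of classes and both the permitted bundles and the item values depend arbitrarily on a bundle's class counts. This covers privacy rules such as $\ell$-diversity, and valuations with both complements and substitutes.

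The closest earlier method is that of Lavi and Swamy [14]. They write a scaled fractional allocation as an exact lottery, using the fact that items can be taken away from a winner. Anonymity forbids this, and Example 1 shows that their lottery need not exist. Dughmi, Roughgarden and Yan [8] obtain $1-1/e$ for matroid rank sum valuations, and Rubinstein and Singla [19] obtain a universally truthful $O(\log\log m)$-approximation for XOS valuations. Neither class can express a minimum bundle size. With complements, Dobzinski and Dughmi [4] give an approximation scheme for identical items, and Abraham et al. [1] give an $O(\log^r m)$-approximation for rank-$r$ hypergraph valuations. We know of no published truthful constant approximation for $K$-anonymous signaling.

Our main tool is an exact decomposition in which, roughly, a $1/e$ share of each bidder's fractional allocation is replaced by uniformly distributed items.

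Section 2 defines the model. Section 3 recalls the hardness bound, proves the main theorem, and treats special cases. Section 4 gives matching logarithmic bounds for revenue, and Section 5 lists open questions.

## 2 Problem Formulation

There are $n$ bidders and a set $M$ of $m$ categories, which we call items. As in [3], $V_{ij}\ge0$ is bidder $i$'s value for category $j$ times the probability of that category, and $V_i(S)=\sum_{j\in S}V_{ij}$. A *$K$-anonymous scheme* partitions $M$ into bundles of size at least $K$, one per signal. Its welfare is the total value of the bundles to their winners.

A mechanism collects reports and then draws a scheme, winners and nonnegative payments. It is *truthful in expectation* if reporting truthfully maximizes each bidder's expected value minus payment, whatever the others report. It is *individually rational* if a truthful bidder never pays more than his value for the bundles he receives.

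We work in the following more general *count-constrained setting*. The items are divided into nonempty classes $M_1,\dots,M_d$ of sizes $m_1,\dots,m_d$. The count vector of a bundle is $h(S)=(|S\cap M_a|)_{a\le d}$. Each bidder has an arbitrary public set $\mathcal A_i$ of nonzero count vectors, and there is a public supply vector $b\le(m_1,\dots,m_d)$. Disjoint bundles $S_1,\dots,S_n$ are *feasible* if $\sum_i h(S_i)\le b$ and each nonempty $S_i$ has $h(S_i)\in\mathcal A_i$.

An *option* is a pair $c=(i,h_c)$ with $h_c\in\mathcal A_i$ and $h_c\le b$. The number of options is $N\le n(m+1)^d$, and we assume $N\ge1$. For each of his options, a bidder has private rational values $w_{cj}\ge0$. He values a bundle $S$ with $h(S)=h_c$ at $\sum_{j\in S}w_{cj}$. We write $OPT$ for the optimal welfare.

The *matrix* of an allocation has $z_{cj}=1$ if option $c$ is used and its bidder receives item $j$, and $z_{cj}=0$ otherwise. Welfare is $w\cdot z$. A bidder's expected value for a lottery depends only on its expected matrix.

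A *selection* $T$ is a set of options of distinct bidders. It *fits* if $\sum_{c\in T}h_c\le b$. For such $T$, let $Q(T)$ consist of the nonnegative matrices $Z$ that vanish outside the rows in $T$ and satisfy
$$
\sum_{j\in M_a}Z_{cj}=h_{ca}\quad(c\in T,\ a\le d),\qquad \sum_cZ_{cj}\le1\quad(j\in M).
$$
This is a bipartite flow polytope with integer data. Each of its rational points can therefore be written in polynomial time as a lottery over feasible allocations.

For any selection $T$, let $\bar Z(T)$ have entry $h_{ca}/m_a$ for $c\in T$ and $j\in M_a$, and zero elsewhere. If $T$ fits, then $\bar Z(T)\in Q(T)$. This matrix describes giving the winners uniformly random bundles with the required counts.

## 3 Welfare Maximization

### 3.1 Hardness Results

The following is the hardness bound of [3], stated for randomized algorithms.

**Proposition 1** [3]. *Unless $NP=RP$, no expected polynomial-time algorithm guarantees a $1-1/e+\epsilon$ fraction of the optimal $K$-anonymous welfare in expectation, for any fixed $\epsilon>0$.*

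*Proof.* Feige [10] proved that it is NP-hard to distinguish set systems in which some $k$ sets cover the universe from those in which any $k$ sets cover at most a $1-1/e+\epsilon/2$ fraction. Let $K$ be the size of the universe, and add worthless items until $m=kK$. Each set becomes a bidder with value 1 for each of its elements.

A scheme has at most $k$ winners, and any $k$ bidders can receive the elements they cover. Hence the optimal welfare is the maximum coverage. On a yes-instance, the algorithm finds a scheme above Feige's threshold in polynomial time with constant probability. On a no-instance, no such scheme exists. ∎

**Example 1.** Take a projective plane with $K$ points per line and $m=K^2-K+1$ points. Each line is a bidder, who fractionally receives $1/K$ of each of its points. Suppose a lottery over allocations, with at least $K$ items per winner, has exactly $\alpha$ times these marginals. Each winner can receive only points of his own line, so he must receive all of them. Any two lines meet, so each outcome has at most one winner. Thus $\alpha\le K/m$, and scaling alone cannot give a constant ratio.

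### 3.2 A Truthful $1-1/e-\epsilon$ Approximation

**Theorem 1.** *Fix $d$ and $\epsilon>0$. In the count-constrained setting there is an individually rational, truthful-in-expectation mechanism that runs in expected polynomial time, always outputs a feasible allocation, and has expected welfare at least $(1-1/e-\epsilon)OPT$.*

*Proof.* Take a rational $\epsilon<1/10$. We prove the ratio $1-1/e-7\epsilon$, which suffices. Fix a rational
$$\alpha\in[1-1/e-2\epsilon,\ 1-1/e-\epsilon].$$
Let $\eta>0$ be rational and sufficiently small in terms of $d$ and $\epsilon$, and put $\kappa=\lceil d/(\epsilon\eta)\rceil$. In this proof, constants hidden by $O(\cdot)$ depend only on $d$ and $\epsilon$. In particular, they do not depend on $\eta$ or $\kappa$.

We use the maximal-in-distributional-range approach [4, 14]. We fix a set of expected matrices in advance, optimize over it exactly, and implement the optimum exactly.

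Let $G$ be a fitting selection of at most $\kappa$ options, and let $C=b-\sum_{c\in G}h_c$. Call an option *small* if its bidder does not appear in $G$ and $h_c\le\eta C$. Let $P_G$ be the polytope of pairs $(y,x)$ satisfying the following conditions.

1. We have $y_c=1$ for $c\in G$, $y_c\ge0$ for small $c$, and $y_c=0$ otherwise.
2. Each bidder's $y_c$ sum to at most 1, and $\sum_{c\text{ small}}y_ch_c\le(1-\epsilon)C$.
3. We have $0\le x_{cj}\le y_c$, $\ \sum_{j\in M_a}x_{cj}=y_ch_{ca}$, and $\sum_cx_{cj}\le1$.

Put $u_{cj}=y_ch_{ca}/m_a$ for $j\in M_a$, and define
$$
z^0=\frac{\epsilon}{2N}\sum_c\bar Z(\{c\}),\qquad
\Phi(y,x)=z^0+(1-3\epsilon)\bigl(\alpha x+(1-\alpha)u\bigr).
$$
Our range is $\mathcal R=\bigcup_G\Phi(P_G)$. It does not depend on the reports. Since $\Phi$ is affine, any linear function can be maximized over $\mathcal R$ by solving at most $(N+1)^\kappa$ linear programs.

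**Lemma 1.** $\max_{z\in\mathcal R}w\cdot(z-z^0)\ge(1-1/e-7\epsilon)OPT$.

*Proof.* Let $G$ contain the $\kappa$ most valuable options of an optimal allocation, or all of them if there are fewer. The remaining options have total count at most $C$, so at most $d/\eta$ of them are not small. Each is worth at most $OPT/\kappa$. Discard those options and scale the small ones by $1-\epsilon$. This gives a point of $P_G$ with $w\cdot x\ge(1-2\epsilon)OPT$. Finally, $w\cdot u\ge0$ and $(1-3\epsilon)(1-2\epsilon)\alpha\ge1-1/e-7\epsilon$. ∎

It remains to implement $\Phi(y,x)$. Fix $G$ and $y$. Draw a selection $T$ by letting each bidder independently choose his option $c$ with probability $y_c$, and no option with the remaining probability. Then $\mathbf E\bar Z(T)=u$. Write $\mathbf E_c$ and $\Pr_c$ for conditioning on $c\in T$.

Let $\Lambda_a$ be the total class-$a$ count of the small options in $T$. Its variance is at most $\eta C_a^2$, also after fixing one bidder's choice. Fixing that choice shifts its mean by at most $\eta C_a$. Let $\mathcal E$ be the event that $\Lambda_a\le\mathbf E\Lambda_a+\epsilon^2C_a$ for every $a$. On $\mathcal E$ the selection fits, and
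$$
\mathbf E_c|\Lambda_a-\mathbf E\Lambda_a|\le2\sqrt\eta\,C_a,
\qquad \Pr\nolimits_c[\text{not }\mathcal E]=O(\sqrt\eta). \tag{1}
$$
The second bound follows from the first by Markov's inequality. Both also hold without conditioning.

The next lemma is the main step. It says that these random winners can be given items with exactly the bias we want.

**Lemma 2.** *For each $x$ with $(y,x)\in P_G$, there are matrices $Z(T)\in Q(T)$, one for each fitting $T$, such that*
$$
\mathbf E\bigl[\mathbf 1[T\text{ fits}]\,(Z(T)-\bar Z(T))\bigr]=\alpha(x-u).
$$

*Proof.* The constraints of $Q(T)$ separate over classes, so fix a class $a$. Within this proof, write $m,h_c,C$ for $m_a,h_{ca},C_a$. Omit the options with $y_ch_c=0$, whose rows are zero.

Add a row $0$ for unsold items, and treat it as always present. Set
$$
y_0=1,\qquad h_0=m-\sum_{c\ne0}y_ch_c\ge\epsilon C,\qquad u_{0j}=h_0/m.
$$
The realized row sizes are $H_c=h_c\mathbf 1[c\in T]$ for $c\ne0$, and $H_0=m-\sum_{c\ne0}H_c$. Every row has $\mathbf EH_c=y_ch_c$.

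We define two polytopes that depend on $y$ but not on the given $x$.

- $\mathcal X$ consists of the matrices with $0\le x_{cj}\le y_c$, row sums $y_ch_c$, and column sums 1. The given $x$, completed by its unsold row, lies in $\mathcal X$.
- $\mathcal D$ consists of all expectations $\mathbf E\Delta(T)$ of the following kind. If $T$ does not fit, $\Delta(T)=0$. Otherwise $\Delta_{cj}(T)=Z_{cj}-H_c/m$ for some $Z\ge0$ with row sums $H_c$ and column sums 1.

Note that $0\in\mathcal D$. We must prove that $\alpha(\mathcal X-u)\subseteq\mathcal D$.

Put $\alpha_0=(1-\epsilon)(1-1/e)$ and $\beta=1-\alpha_0$. We first prove an approximate statement. There is $\delta=O(\eta^{1/4})$, with $\delta>0$, such that every $x\in\mathcal X$ admits $\Delta\in\mathcal D$ satisfying
$$
|\Delta_{cj}-\alpha_0(x_{cj}-u_{cj})|\le\delta(x_{cj}+u_{cj})\quad\text{for all }c,j. \tag{2}
$$
Steps 1–4 prove (2), and Step 5 removes the error.

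*Step 1: resolving conflicts.* We use fair contention resolution [11], in the form given by Lee and Singla [15]. Regard row 0 as one more bidder. Each present row $c$ independently requests item $j$ with probability $x_{cj}/y_c$. Let $r_i$ be the overall probability that bidder $i$ requests $j$, so that $\sum_ir_i=1$.

Each bidder draws a uniform time $t_i\in[0,1]$, and his request survives with probability $e^{-t_ir_i}$. The earliest surviving request wins. The probability that bidder $i'$ has no surviving request before time $t$ is
$$1-\int_0^tr_{i'}e^{-sr_{i'}}ds=e^{-tr_{i'}}.$$
Hence a request made through any given row wins with probability $\int_0^1e^{-t}dt=1-1/e$.

Define the following functions of $T$:
$$
A_{cj}=(1-\epsilon)\Pr[c\text{ wins }j\mid T],\qquad
D_c=H_c-\sum_jA_{cj},\qquad U_j=1-\sum_cA_{cj}.
$$
Thus $D_c$ is the amount of filler that row $c$ needs, and $U_j$ is the unused amount of item $j$. They have a common total $U=\sum_jU_j=\sum_cD_c$. We have
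$$
\mathbf EA_{cj}=\alpha_0x_{cj},\qquad \mathbf E_cD_c=\beta h_c,\qquad \mathbf EU_j=\beta,\qquad \epsilon\le U_j\le1.
$$
Also $A_{cj}\le(1-\epsilon)x_{cj}/y_c$. Consequently $\epsilon h_c\le D_c\le h_c$ for each present row $c\ne0$, while absent rows have $D_c=0$. On $\mathcal E$,
$$D_0\ge h_0-\epsilon^2C-(1-\epsilon)h_0\ge0.$$

Suppose one bidder changes from an option of size $h$ to one of size $h'$, where no option counts as size zero. Keep the other bidders' randomness fixed. The winner of an item changes only if this bidder requests it in one of the two runs. Hence $A$ changes by at most $2(h+h')$ in entrywise $\ell_1$ norm. Each of the vectors $(U_j)$ and $(D_c)$ then changes by at most $4(h+h')$ in $\ell_1$ norm.

Let $F$ be any linear combination of the $U_j$, or of the $D_c$, with fixed coefficients in $[-1,1]$. The Efron–Stein inequality [9] states that $\operatorname{Var}F\le\frac12\sum_i\mathbf E(F-F^{(i)})^2$, where $F^{(i)}$ is obtained by resampling bidder $i$'s choice. Only small options are random, so
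$$\operatorname{Var}F\le32\sum_{c\text{ small}}y_ch_c^2\le32\eta C^2.$$
Conditioning on one option preserves this bound and shifts the mean by at most $8\eta C$. Therefore, with or without conditioning,
$$
\mathbf E_c|F-\mathbf EF|=O(\sqrt\eta\,C). \tag{3}
$$

*Step 2: compensating for correlation.* The obvious filler matrix is $D_cU_j/U$. Its expectation need not be close to uniform in every entry, because $D_c$ and $U_j$ can be strongly correlated. We compensate with fixed weights. Put $g_{0j}=0$, and for $c\ne0$ put
$$
1+g_{cj}=\frac{\beta^2h_c}{\mathbf E_c[D_cU_j]}.
$$
The denominator lies in $[\epsilon^2h_c,h_c]$, and $\beta\ge1/e$. Thus
$$
\frac18\le1+g_{cj}\le\epsilon^{-2},\qquad
|g_{cj}|\le\frac{|\mathbf E_c[D_c(U_j-\beta)]|}{\epsilon^2h_c}.
$$

These corrections are small on average in every row and every column. For a row $c\ne0$, choose the signs in $F=\sum_j\pm U_j$ so that
$$
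\sum_j|\mathbf E_c[D_c(U_j-\beta)]|=\mathbf E_c[D_c(F-\mathbf EF)].
$$
For a column $j$, choose the signs in $F=\sum_{c\ne0}\pm D_c$ so that
$$
\sum_{c\ne0}y_c|\mathbf E_c[D_c(U_j-\beta)]|
=\sum_{c\ne0}|\operatorname{Cov}(D_c,U_j)|
=\mathbf E[(F-\mathbf EF)U_j].
$$
Using (3), $D_c\le h_c$, $U_j\le1$ and $C\le m$, we obtain
$$
\sum_j|g_{cj}|=O(\sqrt\eta\,m),\qquad
\sum_cy_ch_c|g_{cj}|=O(\sqrt\eta\,m). \tag{4}
$$

*Step 3: restoring the row and column sums.* Call column $j$ *crowded* if $\sum_{c\ne0}H_c|g_{cj}|>\eta^{1/4}m$. Conditioning on a small option adds at most $\eta m/\epsilon^2$ to the mean of this sum. Conditioning on row 0 or a row in $G$ changes nothing. By (4),
$$\Pr\nolimits_c[j\text{ is crowded}]=O(\eta^{1/4}).$$
Let $f_{cj}=0$ in crowded columns, and $f_{cj}=g_{cj}$ elsewhere.

On $\mathcal E$, both $(D_c/U)$ and $(U_j/U)$ are probability vectors. Define the averages
$$
f_{c\bullet}=\sum_j\frac{U_j}Uf_{cj},\qquad
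f_{\bullet j}=\sum_c\frac{D_c}Uf_{cj},\qquad
f_{\bullet\bullet}=\sum_{c,j}\frac{D_cU_j}{U^2}f_{cj}.
$$
Since $U\ge\epsilon m$, the first is $O(\sqrt\eta)$ in absolute value by (4). The other two are $O(\eta^{1/4})$ by the definition of crowded columns. On $\mathcal E$, set
$$
Z_{cj}=A_{cj}+\frac{D_cU_j}{U}\bigl(1+f_{cj}-f_{c\bullet}-f_{\bullet j}+f_{\bullet\bullet}\bigr). \tag{5}
$$
The bracket is positive for small $\eta$. The second term has row sums $D_c$ and column sums $U_j$, so $Z$ has row sums $H_c$ and column sums 1. Take $\Delta_{cj}(T)=Z_{cj}-H_c/m$ on $\mathcal E$, and $\Delta(T)=0$ otherwise. Then $\Delta=\mathbf E\Delta(T)$ lies in $\mathcal D$.

*Step 4: computing the expectation.* Fix $c\ne0$ and $j$. By (1),
$$\mathbf E_c[\mathbf 1_{\mathcal E}A_{cj}]=(\alpha_0\pm O(\sqrt\eta))\,x_{cj}/y_c.$$
With conditional probability $1-O(\eta^{1/4})$, the event $\mathcal E$ holds, column $j$ is not crowded, and $|U-\beta m|\le\eta^{1/4}m$. The last assertion follows from (3). In this case the second term of (5) differs by $O(\eta^{1/4}h_c/m)$ from
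$$
\frac{D_cU_j(1+g_{cj})}{\beta m}.
$$
By the choice of $g_{cj}$, this quantity has conditional mean exactly $\beta h_c/m$. Both it and the second term of (5) are $O(h_c/m)$ wherever they are defined, so the exceptional outcomes contribute $O(\eta^{1/4}h_c/m)$. Subtracting $\Pr_c[\mathcal E]h_c/m$ and multiplying by $y_c$ gives (2).

For row 0, inequalities (1) and (3), together with $h_0\ge\epsilon C$, give
$$\mathbf E|H_0-h_0|+\mathbf E|D_0-\beta h_0|=O(\sqrt\eta\,h_0).$$
We may therefore replace $H_0$ by $h_0$, and the leading factor $D_0$ in (5) by $\beta h_0$, at a cost of $O(\sqrt\eta\,h_0/m)$. The same computation now applies with $g_{0j}=0$, since $\mathbf EU_j=\beta$. This proves (2).

*Step 5: removing the error.* Given $x\in\mathcal X$, take $\Delta$ as in (2) and set
$$
x'=\frac{x+u}{2}+\frac{\alpha_0(x-u)-\Delta}{4\delta}.
$$
The last term has zero row and column sums. By (2), we have $\frac14(x+u)\le x'\le\frac34(x+u)$ entrywise. For a small option this gives $x'_{cj}\le\frac34(1+\eta)y_c\le y_c$. Every other row has $y_c=1$, and $x'_{cj}\le1$ follows from nonnegativity and the column sums. Hence $x'\in\mathcal X$, and
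$$
(\alpha_0+2\delta)(x-u)=\Delta+4\delta(x'-u). \tag{6}
$$

Let $W$ be any real matrix, and choose $x$ to maximize $W\cdot x$ over $\mathcal X$. Since $W\cdot x'\le W\cdot x$, equation (6) gives
$$
\max_{\Delta\in\mathcal D}W\cdot\Delta\ \ge\ (\alpha_0-2\delta)\max_{x\in\mathcal X}W\cdot(x-u).
$$
This holds for every $W$, so the separating hyperplane theorem yields $(\alpha_0-2\delta)(\mathcal X-u)\subseteq\mathcal D$. For small $\eta$ we have $\alpha\le\alpha_0-2\delta$. As $\mathcal D$ is convex and contains 0, the lemma follows. ∎

Lemma 2 only asserts existence. The algorithm does not need to compute its matrices: it samples selections and lets a linear program assign the items.

**Lemma 3.** *Given a rational $(y,x)\in P_G$, one can draw in expected polynomial time a feasible allocation whose expected matrix is exactly $\Phi(y,x)$.*

*Proof.* We divide each selection $T$ into fitting *pieces*. If $T$ fits, it is its own single piece. Otherwise $G$ is one piece, and we place the small options in order into groups of total count at most $C$, opening a new group when necessary.

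Each closed group has count above $(1-\eta)C_a\ge C_a/2$ in some class with $C_a>0$. So the number $\nu(T)$ of pieces is at most $2+2\sum_{a:C_a>0}\Lambda_a/C_a$. By (1),
$$
\mathbf E\nu\le1+(2+2d)\Pr[\text{not }\mathcal E]+4d\sqrt\eta\le1+\epsilon.
$$

Let $Y(T)$ be the matrix $Z(T)$ of Lemma 2 if $T$ fits, and $\bar Z(T)$ otherwise. In both cases $Y(T)$ is a sum of one point of $Q(B)$ for each piece $B$ of $T$. Moreover,
$$\mathbf EY=\alpha x+(1-\alpha)u.$$

The algorithm samples $s$ independent selections. It lists all their pieces, all single options, and the empty selection. It then seeks numbers $\mu_B\ge0$ and matrices $Z^B$, indexed by the list, with
$$
\sum_B\mu_B=1,\qquad Z^B\in\mu_BQ(B),\qquad \sum_BZ^B=\Phi(y,x). \tag{7}
$$
This is a linear program. If it is infeasible, the algorithm samples again. Otherwise it chooses $B$ with probability $\mu_B$ and draws an allocation with mean $Z^B/\mu_B$. Whichever list succeeds, the expected matrix is exactly $\Phi(y,x)$.

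It remains to show that (7) is feasible with probability at least $1/2$ for polynomial $s$. Put $\zeta=\epsilon/(8Nm)$. The entries of $Y$ lie in $[0,1]$, and $\nu\le n+1$. Let $\hat Y$, $\hat y_c$ and $\hat\nu$ be the sample means of $Y$, $\mathbf 1[c\in T]$ and $\nu$. By Hoeffding's inequality and a union bound, polynomially many samples put all their entries within $\zeta$ of their expectations with probability at least $1/2$. Assume this happens.

Give each sampled piece weight $(1-3\epsilon)/s$. These pieces contribute $(1-3\epsilon)\hat Y$, leaving the remainder
$$z^0+(1-3\epsilon)(\mathbf EY-\hat Y).$$
Its row $c$ has class sums $\mu_ch_{ca}$, where
$$
\mu_c=\frac\epsilon{2N}+(1-3\epsilon)(y_c-\hat y_c)\in\Bigl[\frac\epsilon{4N},\frac\epsilon N\Bigr].
$$
Each entry of this row in class $a$ differs from $\mu_ch_{ca}/m_a$ by at most $2\zeta\le\mu_c/m$. If $h_{ca}$ is $0$ or $m_a$, the difference is zero, because the corresponding entries of $Y$ are determined by whether $c\in T$.

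All entries therefore lie in $[0,\mu_c]$, so this row alone is a point of $\mu_cQ(\{c\})$. The total weight used is at most $(1-3\epsilon)(1+2\epsilon)+\epsilon\le1$. Giving the rest to the empty selection solves (7). ∎

We can now finish the proof of Theorem 1. The mechanism computes $z^*\in\arg\max_{z\in\mathcal R}w\cdot z$ for the reported values and implements it by Lemma 3. Let $w_{-i}$ be $w$ with bidder $i$'s rows set to zero, and let $w_i=w-w_{-i}$. His VCG payment is
$$
\pi_i=\max_{z\in\mathcal R}w_{-i}\cdot z-w_{-i}\cdot z^*\in[0,\ w_i\cdot z^*].
$$
As in [14], we charge him the fraction $\pi_i/(w_i\cdot z^*)$ of his reported value for the realized bundle, or zero if the denominator vanishes. This is individually rational, and the expected charge is $\pi_i$.

If his true values are $w_i'$, his expected utility is $(w_i'+w_{-i})\cdot z^*$ minus a term independent of his report. A truthful report maximizes this over $\mathcal R$. Lemma 1 gives the welfare bound. ∎

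**Remark 1.** Building a range by enumerating a few important bidders follows Dobzinski and Nisan [5]. Discarding large options after enumeration follows Kulik, Shachnai and Tamir [13]. The last argument in Step 5 is Rådström's cancellation law for convex sets [18]. Without incentives, Step 1 with arbitrary filler would give the ratio. Steps 2–5 and Lemma 3 are what make it truthful.

### 3.3 Special Cases

#### 3.3.1 The $K$-anonymous Constraint

**Corollary 1.** *For every fixed $\epsilon>0$, there is an individually rational, truthful-in-expectation mechanism that runs in expected polynomial time and obtains a $1-1/e-\epsilon$ fraction of the optimal $K$-anonymous welfare in expectation. Every outcome is a $K$-anonymous scheme in which each signal has a winner. The number $K$ is part of the input.*

*Proof.* If $m/K\le4/\epsilon$, there are only constantly many winners. Enumerating them and solving a minimum cost flow, as in [3, Section 3.3.1], finds the optimum. We then use VCG payments.

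Otherwise take $d=1$, $b=m-K$, $\mathcal A_i=\{K,\dots,m-K\}$ and $w_{cj}=V_{ij}$. The smaller supply costs at most a $2K/m\le\epsilon/2$ fraction of the optimum. Indeed, we can split the optimal bundles into parts of sizes between $K$ and $2K-1$, and discard the least valuable part.

Now use Theorem 1 with accuracy $\epsilon/2$. At least $K$ items remain in every outcome. Make them one more signal and give it to bidder 1. His value for this signal is a nonnegative affine function of $z$, so we include it in his valuation when maximizing over $\mathcal R$ and computing payments. The truthfulness argument is unchanged, and the maximum welfare over the range can only increase. ∎

By Proposition 1, the constant $1-1/e$ in Corollary 1 and Theorem 1 is optimal unless $NP=RP$.

#### 3.3.2 Other Privacy and Value Constraints

Let the classes be the values of a sensitive attribute with a fixed number of values. Rules such as $\ell$-diversity [17] and $t$-closeness [16], applied to the categories in a signal, depend only on its count vector. For any efficiently testable rule of this kind, let $\mathcal A_i$ contain all sums of permitted vectors that are at most $b$. These sums can be listed by dynamic programming.

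Theorem 1 then applies, and each winner's bundle splits into permitted signals. Here unsold categories are suppressed and are not required to satisfy the rule. A bound on the number of sold signals, similar to that in [7], can be added through one more class of worthless tokens, with one token required per signal.

The theorem also covers valuations $f_i(h(S))V_i(S)+f_i'(h(S))$ on nonempty bundles, for arbitrary private nonnegative functions $f_i$ and $f_i'$. For example, an advertiser may have private category values together with a private minimum number of categories below which its campaign is worthless.

## 4 Revenue Maximization

Let $n\ge2$, and let $R^*$ be the revenue objective of [3]. It is the maximum, over $K$-anonymous schemes, of the sum of the bundles' second-highest values. This is what a seller who knows the valuations can earn with second price auctions. In this section a mechanism may leave one signal unsold. That signal must also contain at least $K$ categories.

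### 4.1 Hardness Result

We adapt the equal-revenue argument for digital goods [12].

**Theorem 2.** *Let $k=\lfloor m/K\rfloor\ge2$. Suppose an individually rational, truthful-in-expectation mechanism for $k$ bidders always has expected revenue at least $R^*/\gamma$. Then $\gamma\ge\frac12\sum_{s=2}^k1/s$, regardless of running time.*

*Proof.* Bidder $i$ values only item $i$, at $t_i\in\{1,\dots,k\}$. Draw the $t_i$ independently with $\Pr[t_i\ge s]=1/s$ for $1\le s\le k$.

Fix a bidder. When his value is $s$, let $a(s)$ be his probability of receiving his item and $\sigma(s)$ his expected utility. Truthfulness and individual rationality give $\sigma(s+1)\ge\sigma(s)+a(s)$ and $\sigma(1)\ge0$. His expected payment is therefore at most
$$
\sum_{s=1}^ka(s)\bigl(s\Pr[t_i=s]-\Pr[t_i>s]\bigr)=a(k)\le1.
$$
So the expected revenue is at most $k$.

A seller who knows the values can sort the valuable items in decreasing order, pair consecutive ones, and complete the pairs to a $K$-anonymous scheme. Hence $R^*\ge\frac12(\sum_it_i-\max_it_i)$. Since $\max_it_i\le k$, we get $\mathbf ER^*\ge\frac k2\sum_{s=2}^k1/s$. ∎

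### 4.2 Approximation Approach

We combine our range with a random reserve price, in the spirit of [2]. The price scale is estimated from a sample of bidders, as in [6].

**Theorem 3.** *For $m\ge2K$, there is an individually rational, truthful-in-expectation mechanism that runs in expected polynomial time, always outputs a $K$-anonymous scheme with at most one unsold signal, and has expected revenue $\Omega(R^*/\log(m/K))$.*

*Proof.* For the analysis, number the bidders so that $V_1(M)\ge V_2(M)\ge\cdots$. No bundle has second-highest value above $V_2(M)$. If $m<4K$, a second price auction for the single bundle $M$ thus earns at least $R^*/3$.

Assume $m\ge4K$, and put $L=\lceil\log_2(m/K)\rceil$. With probability $1/2$, run that same auction. Otherwise proceed as follows.

1. Put each bidder independently and uniformly into a sample group, a buying group, or an ignored group. Only buyers can win or pay. If the sample or buying group is empty, sell nothing.
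2. Let $\psi$ be the largest reported $V_i(M)$ in the sample. Write $\rho_t=2^{-t}\psi/K$, and choose $\rho$ uniformly from $\rho_1,\dots,\rho_L$.
3. Build $\mathcal R$ for the buyers, with $d=1$, $b=m-K$, $\mathcal A_i=\{K,\dots,m-K\}$ and $\epsilon=1/100$. Maximize $w\cdot z-\rho|z|$ over $\mathcal R$, where $|z|$ is the sum of the entries. Implement the maximizer $z^*$ by Lemma 3, and leave the remaining items unsold.
4. Charge VCG payments as before, counting the seller as a participant with value $-\rho|z|$.

Buyers cannot affect $\rho$, so the mechanism is truthful in expectation and individually rational. At least $K$ items stay unsold in Step 3, so the scheme is $K$-anonymous.

Setting one buyer's rows of $(y,x)$ to zero gives another point of the range. If he belongs to $G$, remove him from $G$, which only increases $C$. His expected payment is therefore at least $\rho$ times the sum of his rows of $z^*-z^0$. Define
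$$
J(\rho)=\max_{z\in\mathcal R}\bigl(w\cdot(z-z^0)-\rho|z-z^0|\bigr).
$$
The expected revenue at price $\rho$ is at least
$$\rho|z^*-z^0|\ge J(\rho)-J(2\rho).$$

Condition on bidder 1 being ignored and bidder 2 being sampled, which has probability $1/9$. Then $\psi=V_2(M)$, and every buyer has $V_i(M)\le\psi$. Row $c$ of $z-z^0$ has entries at most $(1-3\epsilon)y_c$ and sum at least $(1-3\epsilon)y_cK$. Thus $J(\rho_0)\le0$.

Let $W$ be the optimal $K$-anonymous welfare of the buyers. Lemma 1 and the supply argument in Corollary 1 give $J(0)\ge W/4$. Since $|z-z^0|\le m$ and $\rho_Lm\le\psi$, we have $J(\rho_L)\ge W/4-\psi$. Summing over the $L$ prices shows that the expected revenue is at least $(W/4-\psi)/L$. This bound also holds if there are no buyers, with $W=0$.

Finally, take a scheme attaining $R^*$ and give each bundle to its best bidder other than bidder 1. This yields welfare at least $R^*$, of which bidder 2 contributes at most $\psi$. Every other bidder is a buyer with probability $1/3$, so $\mathbf EW\ge(R^*-\psi)/3$. Payments are always nonnegative. With $\psi=V_2(M)$, the total expected revenue is therefore at least
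$$
\frac\psi2+\frac1{18L}\Bigl(\frac{R^*-\psi}{12}-\psi\Bigr)\ge\frac{R^*}{216L}.\qquad∎
$$

**Corollary 2.** *For fixed $\epsilon>0$ and $m\ge2K$, a single mechanism with the properties in Theorem 3 obtains, in expectation, both a $1-1/e-\epsilon$ fraction of the optimal welfare and revenue $\Omega(\epsilon R^*/\log(m/K))$.*

*Proof.* Use Theorem 3 with probability $\epsilon/2$. Otherwise use Corollary 1 with accuracy $\epsilon/2$. ∎

## 5 Future Work

Our incentive guarantee is for bidders who maximize expected utility. We do not know whether the ratio $1-1/e-\epsilon$ can be reached in polynomial time by a mechanism that is truthful for every outcome of its coins.

The exponent of our running time depends on $d$ and $\epsilon$. It would be useful to remove the enumeration, and to find which privacy rules remain tractable when the number of classes grows.

Finally, Theorems 2 and 3 measure the revenue lost because valuations are private. They do not determine the best polynomial-time approximation to $R^*$ when valuations are known.
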